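\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf \Gamma}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\COD}{\mathrm{COD}}
\newcommand{\MCOD}{\mathrm{MCOD}}

\title{Variable Clustering for Matrix Valued Data\\ without a Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
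\noindent The rows of a random $p\times q$ matrix can be clustered from their covariances when the entries are noisy copies of latent variables shared within row and column clusters. Lee, Deng and Ning proved exact recovery from $n$ samples at separation $\{\log p/(nK_2)\}^{1/2}$, where $K_2$ is the number of column clusters. They assume that an estimate of the column clusters satisfying a stability condition is available. We remove this assumption. If every row cluster has at least $m$ rows, we obtain exact recovery at separation $\{(\log p+m^{-1}q\log K_2)/(nK_2)\}^{1/2}$, with no initial estimate, no separation of the columns and no oracle threshold. Nothing is lost when $m\log p\gtrsim q\log K_2$, and this requirement is necessary up to the factor $\log K_2$. For arbitrary cluster sizes and $n\gtrsim q+\log p$, we show that the minimax separation is
\[
\Big\{\frac{\log p+q\min(\log K_2,\sqrt{\log p})}{nK_2}\Big\}^{1/2}.
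\]
Our main procedure searches over column partitions. A polynomial time procedure retains the earlier guarantee, competes with the best weight matrix, and attains the earlier rate without the stability condition when the row clusters are large enough.
\end{abstract}

{\small\noindent\textit{Keywords}: Variable clustering, matrix data, adaptation, minimax separation, latent variable model}

\section{Introduction}

Many studies record a matrix for each subject, such as the expression of $p$ genes in $q$ tissues. After centering, the only evidence that two genes belong together lies in the dependence between the entries. Averaging over similar tissues makes this dependence easier to see, but one rarely knows which tissues are similar. This paper asks how much that knowledge is worth.

For random vectors, Bunea et al.\ \cite{BGLRV} introduced clustering by covariance differences (COD) and proved that the minimax separation is $\sqrt{\log p/n}$. For arrays, there are exact recovery results in tensor block models \cite{HLWZ,ZC}, where the clusters are defined by the mean, and methods that cluster estimated factor loadings \cite{HMWW}. The closest work is that of Lee, Deng and Ning \cite{LDN}, whose model we adopt. One observes independent copies $X^{(1)},\dots,X^{(n)}$ of
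\begin{equation}\label{model}
X=AZB^T+\Gamma\in\RR^{p\times q}.
\end{equation}
Here $A\in\{0,1\}^{p\times K_1}$ and $B\in\{0,1\}^{q\times K_2}$ are the membership matrices of a row partition $\cG=\{G_1,\dots,G_{K_1}\}$ and a column partition $\pi^*$. The latent matrix $Z$ is centered Gaussian with arbitrary covariance. The entries $\Gamma_{aj}\sim N(0,\sigma^2_{aj})$, with $\sigma_{aj}>0$, are independent of each other and of $Z$. The target is $\cG$.

Let $x_a\in\RR^q$ be the $a$th row of $X$. For a positive semi-definite weight $W=LL^T$, the separation of \cite{LDN} is $\Delta(W)=\MCOD(W)/\|X\|_W$, where
\[
\MCOD(W)=\min_{a\nsim b}\max_{c\ne a,b}\big|\EE(x_a-x_b)^TWx_c\big|,\qquad
\|X\|_W=\sqrt{K_2}\max_a\|L^T\Var(x_a)L\|_F .
\]
Their main result (Theorem 3.1 there) gives exact recovery with an estimated weight $\hat W$ under two conditions, for some $c_0\ge4$:
\[
\text{(A1)}\quad\Delta(W)\gtrsim c_0\sqrt{\frac{\log p}{nK_2}},\qquad\qquad
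\text{(A2)}\quad\Delta(\hat W)>\frac4{c_0}\Delta(W).
\]
The threshold of the algorithm involves the unknown $\|X\|_{\hat W}$. The weight of interest is $W_O=B(B^TB)^{-2}B^T/K_2$, which averages within the true column clusters, and for it they prove a lower bound of the order in (A1). Their optimality statement is conditional on the stability condition (A2), which asks for a weight nearly as good as $W_O$. They exhibit such a weight for matrix normal $Z$, balanced column clusters and homogeneous noise of restricted size. In that case the identity weight already suffices.

Our first contribution is a recovery theorem without (A2). Write $m=\min_k|G_k|$. Theorem \ref{thm_main} shows that
\[
\Delta(W_O)\gtrsim\sqrt{\frac{\log p+m^{-1}(q-K_2)\log K_2}{nK_2}}
\]
is enough, for any latent covariance, noise variances and column cluster sizes. The procedure knows none of $m$, $K_1$ and $K_2$. For balanced rows the rate in (A1) is retained once $p\log p\gtrsim K_1^2q\log K_2$. This includes square matrices with boundedly many clusters. The column clusters need not be recoverable.

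Our second contribution is a polynomial time procedure (Theorem \ref{thm_poly}). It succeeds under (A1) and (A2), with a threshold free of unknown parameters, and also under two conditions that involve no initial estimate.

Our third contribution is a pair of lower bounds (Theorem \ref{thm_lower}). They show that the rate in (A1) is unattainable when $q\gg m\log p$. Together with the upper bounds, they determine the minimax separation over the parameter space of \cite{LDN} when $n\gtrsim q$ or $K_2$ is moderate (Corollary \ref{cor_rate}). It exceeds the earlier lower bound by an unbounded factor when $q\gg\log p$.

Several ingredients come from earlier work. Testing $x_a-x_b$ against a third variable, and using a third cluster as a witness in the lower bound, go back to \cite{BGLRV}. Controlling all but a few terms uniformly over a large class is familiar from median-of-means estimation \cite{LM}. Learning a direction on one fold and studentizing on another is the device of \cite{KR}, and the Frobenius rate for independence testing is studied in \cite{RISW}. Spectral projection of mixtures is due to \cite{VW,AM}. Second moment bounds for planted partitions with many blocks appear in \cite{BMVVX}.

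Section \ref{sec_method} describes the procedures and Section \ref{sec_theory} states the guarantees. Section \ref{sec_mn} treats matrix normal models, and Section \ref{sec_disc} lists what remains open. All proofs are in the Supplementary Material.

\medskip\noindent{\bf Notation}. We assume $p\ge3$ and $K_1\ge2$, and put $\ell=\log p$ and $[p]=\{1,\dots,p\}$. Row $a$ lies in cluster $k(a)$, and $a\sim b$ means $k(a)=k(b)$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The letters $C$ and $\kappa$ denote large and small positive universal constants, which may change between occurrences. We set $0/0=0$ and $\max\emptyset=0$.

\section{Methodology}\label{sec_method}

\subsection{Hierarchical Clustering with Normalized Dissimilarities}

If $a\sim b$, then $x_a-x_b$ is pure noise and is independent of every other row. A test of $a\sim b$ may therefore choose its weight from the other rows without any correction for multiplicity. We build three dissimilarities $T_1,T_2,T_3$, each scaled so that its within-cluster values are at most $1$ with high probability.

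\medskip\noindent{\bf Algorithm 1.} Let $T$ be the maximum of one or more of $T_1,T_2,T_3$. Run complete linkage on $T$, merging at heights at most $1$, and return the resulting partition $\hat\cG$.

\medskip
Split the sample into folds $D_1$ and $D_2$, with $n_2=|D_2|=\lfloor n/2\rfloor$. Let $\omega_{aj}$ be the average of $(X^{(i)}_{aj})^2$ over $D_1$. Let $\bX_a\in\RR^{n_2\times q}$ have rows $x_a^{(i)T}$, $i\in D_2$.

\subsection{Choice of $W$ by a Search over Column Partitions}

For a partition $\pi$ of $[q]$ with $|\pi|$ blocks, and for $s\in[p]$, put
\[
W_\pi=\sum_{J\in\pi}\frac{1_J1_J^T}{|J|^2},\qquad H(\pi)=(q-|\pi|)\log|\pi|,\qquad\tau_s(\pi)=\sqrt{\ell+H(\pi)/s}.
\]
Thus $W_{\pi^*}=K_2W_O$. Define normalized directions and, for $\cI\subset[p]$, covariance differences by
\begin{gather*}
\Psi_{c,\pi}=\frac{\bX_cW_\pi}{\nu_{c,\pi}},\qquad
\nu_{c,\pi}^2=\max_{a\in[p]}\sum_{j=1}^q\omega_{aj}\|(\bX_cW_\pi)_{\cdot j}\|^2,\\
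\COD^{\cI}_\pi(a,b)=\max_{c\in\cI\setminus\{a,b\}}|\langle\bX_a-\bX_b,\Psi_{c,\pi}\rangle| .
\end{gather*}
To compare rows $a$ and $b$, we first remove them and set $\cI=[p]\setminus\{a,b\}$. Join $e,f\in\cI$ by an edge if $\COD_\pi^{\cI}(e,f)\le36\tau_s(\pi)$. Let $\hat\pi_s(a,b)$ be the partition that \emph{maximizes the number of connected components with at least $s$ vertices}, with ties broken in a fixed order. Then set
\[
T_1(a,b)=\frac1{12}\max\bigg\{\max_\pi\frac{\COD^{[p]}_\pi(a,b)}{\tau_1(\pi)},\ \max_{s\in[p]}\frac{\COD^{[p]}_{\hat\pi_s(a,b)}(a,b)}{\sqrt\ell}\bigg\}.
\]

The reason for this rule is that a partition can overfit the noise of some rows at level $\tau_s(\pi)$, but not of $s$ rows at once. Distinct large components therefore contain reliable representatives of distinct clusters. A partition with as many large components as $\pi^*$ must then separate all the row clusters, even if it is far from $\pi^*$.

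\subsection{Choice of $W$ in Polynomial Time}

Computing $T_1$ requires enumerating the partitions of $[q]$. The other two dissimilarities can be computed in time polynomial in $n,p,q$.

For $T_2$, halve $D_1$. On the first half, compute the sample second moment matrices $\hat S_{ab}$ of $x_a-x_b$ and $\hat S_c$ of $x_c$. On the second half, compute the average $\hat C_{abc}$ of $(x_a-x_b)x_c^T$. Put $\hat W_{abc}=\hat S_{ab}^+\hat C_{abc}\hat S_c^+$, where $+$ denotes the pseudoinverse. Let $\hat W$ be any positive semi-definite weight computed from $D_1$, by default $I_q$. With $\xi_i=(x_a^{(i)}-x_b^{(i)})^TWx_c^{(i)}$, set
\[
T_2(a,b)=\max_{c\ne a,b}\ \max_{W\in\{\hat W,\hat W_{abc}\}}\frac{|\sum_{i\in D_2}\xi_i|}{\alpha\sum_{i\in D_2}|\xi_i|},\qquad\alpha=C_1\sqrt{\ell/n}.
\]
The universal constant $C_1$ is fixed in Section \ref{pf_poly}.

For $T_3$, fix distinct $a,b,c$. Let the columns of $P_c$ be an orthonormal basis of the column space of $\bX_c$. Let $\Omega$ be diagonal with entries $\Omega_j=\omega_{aj}+\omega_{bj}+p^{-1}\sum_e\omega_{ej}$, and put
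\[
F_e=\mathrm{vec}(P_c^T\bX_e\Omega^{-1/2}),\qquad
\cI_s=\Big\{e\notin\{a,b,c\}:\sum_j\omega_{ej}/\Omega_j\le pq/s\Big\}.
\]
Let $\Pi_{k,s}$ project onto the $k$ leading eigenvectors of $\sum_{e\in\cI_s}F_eF_e^T$, or onto its range if its rank is below $k$. Set
\[
T_3(a,b)=\max_{c\ne a,b}\ \max_{k,s\in[p]}\frac{\|\Pi_{k,s}(F_a-F_b)\|}{6\sqrt{k+\ell}}.
\]

\section{Theoretical Guarantees}\label{sec_theory}

\subsection{Clustering Consistency of Algorithm 1}

\begin{theorem}\label{thm_main}
Under model \eqref{model}, suppose that $n\ge C\log(pq)$ and
\begin{equation}\label{eq_main}
\Delta(W_O)^2\ge C\,\frac{\log p+m^{-1}(q-K_2)\log K_2}{nK_2}.
\end{equation}
Then any version of Algorithm 1 that includes $T_1$ returns $\hat\cG=\cG$ with probability at least $1-C/p$.
\end{theorem}

When $m\log p\gtrsim q\log K_2$, condition \eqref{eq_main} is (A1) for $W_O$, so (A2) is simply dropped. In general the price of not knowing $B$ is the entropy of the column partition divided by the smallest row cluster size.

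\begin{theorem}\label{thm_poly}
Under model \eqref{model}, suppose that $n\ge C\log(pq)$ and that one of the following holds:
\begin{itemize}
\item[(a)] $\displaystyle\Delta(\hat W)^2\ge C\,\frac{\log p}{nK_2}$;
\item[(b)] $n\ge Cq$ and $\displaystyle\Delta(W)^2\ge C\,\frac{\log p+q\sqrt{\log p}}{nK_2}$ for some unknown weight $W\succeq0$;
\item[(c)] $m\ge8$ and $\displaystyle\Delta(W_O)^2\ge\frac C{nK_2}\Big\{\log p+\frac pm+\frac{pq\,(n\wedge q+\log p)}{m^2}\Big\}$.
\end{itemize}
Then any version of Algorithm 1 that includes $T_2$ and $T_3$ returns $\hat\cG=\cG$ with probability at least $1-C/p$, conditionally on $D_1$ in case (a). In cases (a) and (b) one may take $T=T_2$, and then $n\ge C\log p$ can replace $n\ge C\log(pq)$.
\end{theorem}

Conditions (A1) and (A2) imply (a), up to the value of the universal constant. So this case gives the guarantee of \cite[Theorem 3.1]{LDN} without the oracle threshold. Case (b) competes with all weights at once. For balanced rows, case (c) reduces to (A1) when $K_1\lesssim\log p$ and $p\gtrsim K_1^2q(n\wedge q)$. In that range (A2) is removed in polynomial time at no loss. The restriction $K_1\lesssim\log p$ also arises for the semidefinite method of \cite{BGLRV} for vectors.

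\subsection{Minimax Optimality}

Fix $n,p,q,K_1,K_2$. Let $M_O(m,\eta)$ be the set of models \eqref{model} with $\Delta(W_O)\ge\eta$ whose row clusters all have at least $m$ rows. For $m=1$ this is the parameter space of \cite{LDN}. Define
\[
\mathcal R(m,\eta)=\inf_{\hat\cG}\sup_{M_O(m,\eta)}\PP(\hat\cG\ne\cG),\qquad
\eta^*_m=\inf\{\eta>0:\mathcal R(m,\eta)\le1/4\},
\]
where an empty class has risk zero.

\begin{theorem}\label{thm_lower}
Let $p\ge C$, $n\ge\log p$, $2\le K_2\le q/2$, $K_1\ge3$ and $K_1(m\vee2)\le p/2$. Then $\mathcal R(m,\eta)\ge1/2$ in each of the following cases:
\begin{itemize}
\item[(a)] $\displaystyle K_2\eta^2\le\kappa\min\Big\{1,\ \frac{\log p+\sqrt{(q/m)\log p}}{n}\Big\}$;
\item[(b)] $m=1$ and $\displaystyle K_2\eta^2\le\kappa\min\Big\{K_2,\ q^{1/3},\ \frac{q\min(\log K_2,\sqrt{\log p})}n\Big\}$.
\end{itemize}
\end{theorem}

Suppose that $\log(pq)=o(n)$. By part (a) and Theorem \ref{thm_main}, the relation $\eta_m^*\asymp\sqrt{\log p/(nK_2)}$ holds if $m\log p\gtrsim q\log K_2$, and fails if $m\log p=o(q)$. For bounded $K_2$, this says exactly when the stability condition can be dropped for free. Part (b) leads to the minimax rate over the whole class.

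\begin{corollary}\label{cor_rate}
Let $p\ge C$, $n\ge C\log(pq)$, $3\le K_1\le p/4$ and $2\le K_2\le q/2$. If either $n\ge Cq$ or $K_2\le\min\{q^{1/3},\exp(\sqrt{\log p})\}$, then
\[
\eta_1^*\asymp\min\bigg\{1,\ \sqrt{\frac{\log p+q\min(\log K_2,\sqrt{\log p})}{nK_2}}\bigg\}.
\]
The upper bound is attained by Algorithm 1 with $T=\max(T_1,T_2,T_3)$.
\end{corollary}

For $n\ge Cq$, the polynomial time choice $T=T_2$ is thus minimax optimal when $\log K_2\gtrsim\sqrt{\log p}$, and is always within a factor $C(\log p)^{1/4}$ of the optimum. There is no conflict with \cite{LDN}. The corollary shows that, when $q\gg\log p$, no estimator can satisfy (A2) with bounded $c_0$ and high probability at every model satisfying (A1) for $W_O$.

\section{Applications to Matrix Normal Models}\label{sec_mn}

Suppose that $\EE Z_{kt}Z_{lu}=U_{kl}V_{tu}$ for positive definite $U$ and $V$. Put
\[
\delta_U=\min_{k\ne l}\max_i|U_{ki}-U_{li}|,\qquad
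C_K=\max_a\frac1{K_2}\sum_{J\in\pi^*}\frac{(\sum_{j\in J}\sigma_{aj}^2)^2}{|J|^4}.
\]

\begin{proposition}\label{pro_mn}
The conclusion of Theorem \ref{thm_main} holds if $m\ge2$, $n\ge C\log(pq)$ and
\[
\delta_U\ge C\sqrt{\frac{\log p+m^{-1}q\log K_2}{nK_2}}\cdot\frac{K_2}{\tr V}\Big\{\max_kU_{kk}\|V\|_{\op}+C_K^{1/2}\Big\}.
\]
\end{proposition}

For $m\log p\gtrsim q\log K_2$, this is the separation condition of \cite[Proposition 4.1]{LDN}, without the stability condition that accompanies it there. The gain can be polynomial. Take $V=I$, $U_{kk}=1$, column clusters of equal size $q/K_2$, and $\sigma^2_{aj}=q/K_2$. Then $\Delta(W_O)=\delta_U/2$, while $\Delta(I_q)\le\delta_U\sqrt{K_2/q}$. With its proposed initial weight $I_q/q$, the theorem of \cite{LDN} requires $\delta_U\gtrsim\sqrt{q\log p/(nK_2^2)}$. Proposition \ref{pro_mn} requires a separation smaller by the factor $\sqrt{q/K_2}$.

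\section{Discussion}\label{sec_disc}

Knowledge of the column clusters does not improve the separation rate when the row clusters are large, but it does when they may be small. Three questions remain. We have not determined $\eta_1^*$ when $n\ll q$ and $K_2$ is large. For $1<m\ll q\log K_2/\log p$, our upper and lower bounds need not match. Finally, we do not know whether the full range of Theorem \ref{thm_main} can be reached in polynomial time.

\newpage\appendix
\noindent{\LARGE\bf Supplementary Material}

\section{Proofs of Clustering Consistency}

Algorithm 1 returns $\cG$ if $T\le1$ on all pairs $a\sim b$ and $T>1$ on all pairs $a\nsim b$. We prove the first property for each $T_j$ without any separation assumption. We prove the second for one of the $T_j$ under each of the stated conditions.

Write $N(W)=\|X\|_W/\sqrt{K_2}$ and $\rho(W)=\MCOD(W)/N(W)=\sqrt{K_2}\Delta(W)$. Abbreviate $\rho=\rho(W_O)=\rho(W_{\pi^*})$. For $a\nsim b$, call $c\ne a,b$ a \emph{$W$-witness} if $|\EE(x_a-x_b)^TWx_c|\ge\MCOD(W)$. A witness always exists, and any row of its cluster other than $a,b$ is also a witness.

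\subsection{Two Lemmas}

\begin{lemma}\label{lem_conc}
Let $(y,x)$ be centered and jointly Gaussian, and let $W$ be a fixed matrix. Put $\xi=y^TWx$, $d=\EE\xi$ and $v=\|\Var(y)^{1/2}W\Var(x)^{1/2}\|_F$. For $n'$ independent copies of $\xi$ and $1\le t\le n'$, with probability at least $1-4\exp(-t)$,
\[
\Big|\frac1{n'}\sum_i\xi_i-d\Big|\vee\Big|\frac1{n'}\sum_i|\xi_i-d|-\EE|\xi-d|\Big|\le Cv\sqrt{t/n'}.
\]
Moreover $\EE|\xi-d|\le\sqrt2v$. If $y$ and $x$ are independent, then $\EE|\xi|\ge v/3$.
\end{lemma}

\begin{proof}
Write $y=A_1g$ and $x=A_2g$ with $g$ standard Gaussian, so that $\|A_1^TWA_2\|_F=v$. Diagonalizing the symmetric part shows that $\xi-d$ has the law of $\sum_k\lambda_k(g_k^2-1)$ with $\sum_k\lambda_k^2\le v^2$. Its variance is at most $2v^2$ and its sub-exponential norm is at most $Cv$. Bernstein's inequality gives both deviation bounds. Under independence, $\xi$ has the law of $\sum_k\mu_kg_kg_k'$ with $\sum_k\mu_k^2=v^2$. Then $\EE\xi^2=v^2$ and $\EE\xi^4\le9v^4$, and H\"older's inequality gives $\EE|\xi|\ge(\EE\xi^2)^{3/2}/(\EE\xi^4)^{1/2}\ge v/3$.
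\end{proof}

Take $y=x_a-x_b$, $x=x_c$ and $W=LL^T$. Since $\Var(y)\preceq2\Var(x_a)+2\Var(x_b)$,
\begin{equation}\label{eq_v}
v^2=\langle L^T\Var(y)L,\,L^T\Var(x_c)L\rangle\le4N(W)^2 .
\end{equation}

Let $\cE_0$ be the event that $1/2\le\omega_{aj}/\Var(X_{aj})\le2$ for all $a,j$. If $n\ge C\log(pq)$, chi-square tail bounds give $\PP(\cE_0)\ge1-1/p$. Whenever we study $T_1$ or $T_3$, we condition on a fold $D_1$ for which $\cE_0$ holds. In particular $\sigma_{aj}^2\le2\omega_{aj}$. We also write $\bX_a=\bM_{k(a)}+\bG_a$ for the decomposition into latent part and noise.

\begin{lemma}\label{lem_oracle}
Suppose that $n\ge C\ell$ and $n\rho^2\ge C\ell$. With probability at least $1-C/p$, for all $a\nsim b$ and all their $W_O$-witnesses $c$,
\[
|\langle\bX_a-\bX_b,\Psi_{c,\pi^*}\rangle|\ge\sqrt{n_2}\,\rho/4 .
\]
\end{lemma}

\begin{proof}
Let $J_1,\dots,J_{K_2}$ be the column clusters and $L=B(B^TB)^{-1}$. Put $W=W_{\pi^*}=LL^T$ and $N=N(W)$. Lemma \ref{lem_conc} with $t=4\ell$, together with \eqref{eq_v} and a union bound, gives $|\langle\bX_a-\bX_b,\bX_cW\rangle|\ge n_2\rho N/2$ for all the triples in question.

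It remains to bound $\nu_{c,\pi^*}$. Put $u_{et}=(L^T\Var(x_e)L)_{tt}$, so that $\sum_tu_{et}^2\le N^2$. We have
\[
\sum_{j\in J_t}\frac{\Var(X_{ej})}{|J_t|^2}=\frac{\Var(Z_{k(e)t})}{|J_t|}+\sum_{j\in J_t}\frac{\sigma_{ej}^2}{|J_t|^2}\le u_{et}.
\]
Also $(\bX_cW)_{\cdot j}=(\bX_cL)_{\cdot t}/|J_t|$ for $j\in J_t$. Hence $\nu_{c,\pi^*}^2\le2\max_e\sum_tu_{et}\|(\bX_cL)_{\cdot t}\|^2$. Apply Lemma \ref{lem_conc} with $y=x=L^Tx_c$ and the diagonal weight $(u_{et})_t$. Here $v\le d=\sum_tu_{et}u_{ct}\le N^2$. A union bound over $e,c$ gives $\nu_{c,\pi^*}^2\le4n_2N^2$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

For $a\ne c$, put $\gamma_\pi(a,c)=\langle\bG_a,\Psi_{c,\pi}\rangle$. Given everything except $\bG_a$, this variable is centered Gaussian with variance at most $2$, by the definition of $\nu_{c,\pi}$. So, conditionally,
\begin{equation}\label{eq_tail}
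\PP(|\gamma_\pi(a,c)|>6\tau)\le\exp(-9\tau^2).
\end{equation}

\emph{Step 1: no partition overfits $s$ rows.} Call a row $a$ \emph{$(\pi,s)$-bad} if $|\gamma_\pi(a,c)|>6\tau_s(\pi)$ for some $c\ne a$. Let $\cE_1$ be the event that, for every $\pi$ and $s$, fewer than $s$ rows are $(\pi,s)$-bad.

Suppose that $s$ rows are bad, and choose an offending $c(a)$ for each. On these rows, the graph with edges $\{a,c(a)\}$ has average degree at most $2$. By Tur\'an's theorem it has an independent set of size $u=\lceil s/3\rceil$. So there are distinct $a_1,\dots,a_u$, and $c_1,\dots,c_u\notin\{a_1,\dots,a_u\}$, with $|\gamma_\pi(a_i,c_i)|>6\tau_s(\pi)$ for all $i$.

For fixed indices, these $u$ variables are independent given the latent variables and the noise of the remaining rows. By \eqref{eq_tail}, the probability that there are $s$ bad rows is at most
\[
p^{2u}\exp\{-9u\ell-9uH(\pi)/s\}\le p^{-7}\exp\{-3H(\pi)\}.
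\]
A partition with $K$ blocks is specified by the minima of its blocks and the assignment of the other $q-K$ elements. Hence there are at most $\binom{q-1}{q-K}K^{q-K}\le K^{2(q-K)}$ of them, and $\sum_\pi\exp\{-3H(\pi)\}\le\sum_{K=1}^qK^{-(q-K)}\le3$. Summing over $\pi$ and $s$ gives $\PP(\cE_1^c)\le3p^{-6}$.

\emph{Step 2: pairs in the same cluster.} The partition $\hat\pi_s(a,b)$ is a function of $D_1$ and of $\bX_e$, $e\ne a,b$. So \eqref{eq_tail} also applies to $\gamma_{\hat\pi_s(a,b)}(a,c)$ for $c\ne a,b$. Let $\cE_2$ be the event that
\[
|\gamma_{\pi^*}(a,c)|\vee|\gamma_{\hat\pi_s(a,b)}(a,c)|\le6\sqrt\ell\quad\text{for all distinct $a,b,c$ and all $s$}.
\]
Then $\PP(\cE_2^c)\le2p^{-5}$. For $a\sim b$ we have $\langle\bX_a-\bX_b,\Psi_{c,\pi}\rangle=\gamma_\pi(a,c)-\gamma_\pi(b,c)$. On $\cE_1$ no row is $(\pi,1)$-bad. Therefore $T_1(a,b)\le1$ on $\cE_1\cap\cE_2$.

\emph{Step 3: pairs in different clusters.} We work on $\cE_1\cap\cE_2$ and the event of Lemma \ref{lem_oracle}. Put $s=(m-1)\vee1\ge m/2$. By \eqref{eq_main},
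\begin{equation}\label{eq_margin}
\sqrt{n_2}\,\rho/4>36\tau_s(\pi^*).
\end{equation}
Let $a\nsim b$. If $m\le2$, then $s=1$, and the first term in $T_1$ at $\pi=\pi^*$ gives $T_1(a,b)>1$.

Let $m\ge3$ and $\cI=[p]\setminus\{a,b\}$. Consider the graph on $\cI$ defined by $\pi^*$. Rows in the same cluster are adjacent, by $\cE_2$. If $e\nsim f$ lie in $\cI$, each cluster contains at most two of $a,b,e,f$, so the pair $e,f$ has a witness in $\cI$. By \eqref{eq_margin}, $e$ and $f$ are not adjacent. Thus the components are the sets $G_k\cap\cI$, and each has at least $s$ rows.

It follows that the graph defined by $\hat\pi=\hat\pi_s(a,b)$ has at least $K_1$ components of size at least $s$. By $\cE_1$, each contains a row that is not $(\hat\pi,s)$-bad. Choose such rows $e_1,\dots,e_{K_1}$ from distinct components. For $i\ne j$ they are not adjacent, so some $c\in\cI\setminus\{e_i,e_j\}$ satisfies
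\begin{equation}\label{eq_latent}
|\langle\bM_{k(e_i)}-\bM_{k(e_j)},\Psi_{c,\hat\pi}\rangle|>(36-12)\tau_s(\hat\pi)\ge24\sqrt\ell .
\end{equation}
In particular the $e_i$ lie in distinct clusters, and so they represent all $K_1$ clusters. Take $e_i\sim a$ and $e_j\sim b$, and the corresponding $c$. By \eqref{eq_latent} and $\cE_2$, we get $|\langle\bX_a-\bX_b,\Psi_{c,\hat\pi}\rangle|>12\sqrt\ell$. Hence $T_1(a,b)>1$.

The within-cluster bounds for $T_2$ and $T_3$, needed if they are included, are proved in the next subsection. \qed

\subsection{Proof of Theorem \ref{thm_poly}}\label{pf_poly}

\emph{Calibration of $T_2$.} Condition on $D_1$, and apply Lemma \ref{lem_conc} with $t=4\ell$ to each triple and each of its two weights. Fix $C_1$ so that, with probability at least $1-C/p$, all the deviations are at most $\alpha v/4$. Since $n\ge C\ell$, we may assume $\alpha\le1/3$.

If $a\sim b$, then $x_a-x_b$ is independent of $x_c$. The average of the $\xi_i$ is at most $\alpha v/4$ in absolute value, and the average of the $|\xi_i|$ is at least $v/3-v/12=v/4$. So $T_2(a,b)\le1$.

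For a general triple, the first average is at least $|d|-\alpha v/4$ in absolute value, and the second is at most $|d|+2v$. Therefore
\begin{equation}\label{eq_power}
T_2(a,b)>1\quad\text{if $|d|\ge5\alpha v>0$ for some $c$ and one of the two weights.}
\end{equation}

\emph{Case (a).} By \eqref{eq_v}, a $\hat W$-witness has $|d|/v\ge\rho(\hat W)/2\ge5\alpha$, so \eqref{eq_power} applies.

\emph{Case (b).} Fix $a\nsim b$ and a $W$-witness $c$. Put $S_{ab}=\Var(x_a-x_b)$, $S_c=\Var(x_c)$, $\hat R=S_{ab}^{-1/2}\hat C_{abc}S_c^{-1/2}$ and $R=\EE\hat R$. For any weight $W'$, the quantities of Lemma \ref{lem_conc} are $d=\langle\tilde W,R\rangle$ and $v=\|\tilde W\|_F$, where $\tilde W=S_{ab}^{1/2}W'S_c^{1/2}$. Taking $W'=W$ and using \eqref{eq_v} gives $\|R\|_F\ge\rho(W)/2$. Hence
\begin{equation}\label{eq_R}
n\|R\|_F^2\ge C\sqrt{\ell(q^2+\ell)},
\end{equation}
with a constant as large as we wish. For $W'=\hat W_{abc}$ we have $\tilde W=P\hat RQ$, where $P=S_{ab}^{1/2}\hat S_{ab}^{-1}S_{ab}^{1/2}$ and $Q=S_c^{1/2}\hat S_c^{-1}S_c^{1/2}$. Each of the next three estimates fails with probability at most $Cp^{-3}$.

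First, the singular values of a standard Gaussian $n'\times q'$ matrix lie within $\sqrt{q'}+\sqrt{2t}$ of $\sqrt{n'}$, with probability at least $1-2\exp(-t)$ \cite[Corollary 5.35]{V}. Since $n\ge C(q+\ell)$, the eigenvalues of $P$ and $Q$ lie in $[1/2,2]$.

Second, $\hat R$ is independent of $(P,Q)$, and $d=\langle\hat R,PRQ\rangle$. Its conditional mean is $\|P^{1/2}RQ^{1/2}\|_F^2\ge\|R\|_F^2/4$. Lemma \ref{lem_conc} and \eqref{eq_R} give
\[
d\ge\|R\|_F^2/4-C\|R\|_F\sqrt{\ell/n}\ge\|R\|_F^2/8 .
\]

Third, $\|\hat R-R\|_F\le C\sqrt{(q^2+\ell)/n}$. To see this, write $\hat R-R=A_1(G^TG/n'-I)A_2^T$, where $G$ is a standard Gaussian $n'\times2q$ matrix, $n'\asymp n$, and $A_1,A_2$ have orthonormal rows. Let $\mu_k$ be the singular values of $G$. The function $f(G)=\{\sum_k(\mu_k-\sqrt{n'})^2\}^{1/2}$ is $1$-Lipschitz in the Frobenius norm, and
\[
\EE f^2\le\EE\|G^TG-n'I\|_F^2/n'=2q(2q+1).
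\]
Gaussian concentration gives $f\le C\sqrt{q^2+\ell}$. The estimate follows because $\|G^TG-n'I\|_F\le(\|G\|_{\op}+\sqrt{n'})f\le C\sqrt n\,f$.

Consequently $v\le4\|R\|_F+C\sqrt{(q^2+\ell)/n}$, and by \eqref{eq_R},
\[
\frac dv\ge\kappa\min\Big\{\|R\|_F,\ \|R\|_F^2\sqrt{\frac n{q^2+\ell}}\Big\}\ge5\alpha .
\]
A union bound over pairs and \eqref{eq_power} finish this case.

\emph{Calibration of $T_3$.} Fix $a,b,c$. For $e\ne c$, write $F_e=f_{k(e)}+E_e$, with $f_k=\mathrm{vec}(P_c^T\bM_k\Omega^{-1/2})$. Given the latent variables and $\bX_c$, all entries of all the $E_e$ are independent centered Gaussians. Those from row $e$ and column $j$ have variance $\sigma_{ej}^2/\Omega_j$. So the entries of $E_a-E_b$ have variance at most $2$, and they are independent of $\Pi_{k,s}$. By Gaussian concentration, with probability at least $1-p^{-6}$,
\begin{equation}\label{eq_proj}
\|\Pi_{k,s}(E_a-E_b)\|\le\sqrt2(\sqrt k+\sqrt{12\ell})\le6\sqrt{k+\ell}.
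\end{equation}
This holds for all $a,b,c,k,s$ with probability at least $1-1/p$. It gives $T_3(a,b)\le1$ for $a\sim b$.

\emph{Case (c).} Fix $a\nsim b$ and a $W_O$-witness $c$. The columns of $\Psi_{c,\pi^*}$ lie in the range of $P_c$, and $\|\Psi_{c,\pi^*}\Omega^{1/2}\|_F^2\le3$. By Cauchy--Schwarz, Lemma \ref{lem_oracle} and $\cE_2$,
\[
\|f_{k(a)}-f_{k(b)}\|\ge(\sqrt{n_2}\,\rho/4-12\sqrt\ell)/\sqrt3\ge\kappa\sqrt n\,\rho .
\]

Take $s=\lfloor m/2\rfloor$ and $\Pi=\Pi_{K_1,s}$. Since $\sum_e\sum_j\omega_{ej}/\Omega_j\le pq$, fewer than $s$ rows violate the inequality defining $\cI_s$. So $\cI_s$ contains at least $m/2-2\ge m/4$ rows of each cluster. Let $F$ and $E$ have rows $F_e^T$ and $E_e^T$, $e\in\cI_s$. The matrix $F-E$ has rank at most $K_1$, so $\|F(I-\Pi)\|_{\op}\le\|E\|_{\op}$ and $\|(F-E)(I-\Pi)\|_{\op}\le2\|E\|_{\op}$. It follows that $\|(I-\Pi)f_k\|\le4\|E\|_{\op}/\sqrt m$ for every $k$.

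For a matrix with independent centered Gaussian entries and at most $p$ rows, \cite[Theorem 3.1]{BvH} gives $\EE\|E\|_{\op}\le C(\sigma_1+\sigma_2+\sigma_*\sqrt\ell)$. Here $\sigma_1^2$ and $\sigma_2^2$ are the largest row and column sums of the variances, and $\sigma_*^2$ is the largest variance. In our case $\sigma_1^2\le2(n\wedge q)pq/s$, $\sigma_2^2\le2p$ and $\sigma_*^2\le2pq/s$. The norm is $\sigma_*$-Lipschitz in the standardized entries. So, with probability at least $1-p^{-3}$,
\[
\|E\|_{\op}^2\le C\{p+pq(n\wedge q+\ell)/m\}.
\]
Using \eqref{eq_proj}, $K_1\le p/m$ and condition (c), we obtain
\[
\|\Pi(F_a-F_b)\|\ge\kappa\sqrt n\,\rho-8\|E\|_{\op}/\sqrt m-6\sqrt{K_1+\ell}>6\sqrt{K_1+\ell}.
\]
Thus $T_3(a,b)>1$, and a union bound over pairs completes the proof. \qed

\section{Proofs of the Minimax Results}

We use the following bound. If $Q_1,\dots,Q_M$ have densities $L_a$ with respect to a probability measure $Q_0$, then two applications of Cauchy--Schwarz show that every estimator $\hat a$ satisfies
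\begin{equation}\label{eq_multi}
\frac1M\sum_aQ_a(\hat a=a)\le\frac1M\sum_a\sqrt{\EE_0L_a^2\;Q_0(\hat a=a)}\le\sqrt{\max_a\EE_0L_a^2/M}.
\end{equation}

\subsection{A Common Construction}

Fix an integer $r\ge1$ with $3r-1\le K_2$, and $0<\epsilon\le1$. The last $K_2-2r$ columns are singleton clusters with noise variance $1/q$. We call the other $q_0=q-K_2+2r\ge q/2$ columns \emph{hidden}, and put $h=q_0/r$. They will be split into $2r$ clusters of size at least $h/6$, with noise variances at most $h$.

Let $\zeta\in\RR^{K_2}$ be a centered Gaussian vector whose $2r$ hidden coordinates all equal a single $N(0,1/r)$ variable. Its other coordinates are independent of this variable and of each other. Of these, $r-1$ have variance $1$ and the rest have variance $1/q$. Then $\tr\Var(\zeta)\ge r$ and $\|\Var(\zeta)\|_F^2\le r+4$. With independent copies $\zeta_3,\dots,\zeta_{K_1}$, the rows of $Z$ are
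\[
Z_1=\zeta_3+\delta,\qquad Z_2=z,\qquad Z_k=\zeta_k\quad(k\ge3).
\]
The Gaussian pair $(\delta,z)$ is independent of the $\zeta_k$ and vanishes outside the hidden coordinates. It will satisfy
\begin{equation}\label{eq_dz}
\|\Var(\delta)\|_F\vee\|\Var(z)\|_F\le C\sqrt r,\qquad\tr\Cov(\delta,z)\ge2\epsilon r/3 .
\end{equation}

Assign $m-1$ fixed rows to $G_1$, $m$ fixed rows to $G_2$, and $m\vee2$ fixed rows to each $G_k$ with $k\ge4$. There remain $M>p/2$ \emph{candidate} rows. One candidate $a$, chosen uniformly, joins $G_1$, and the others form $G_3$. Recovering $\cG$ entails finding $a$.

For the weight $W_{\pi^*}$ and $c\ne e,f$, we have $\EE(x_e-x_f)^TW_{\pi^*}x_c=\tr\Cov(Z_{k(e)}-Z_{k(f)},Z_{k(c)})$. A row of $G_2$ therefore separates $G_1$ from $G_3$ by at least $2\epsilon r/3$. A row of $G_3$ separates $G_2$ from $G_1$ and from $G_3$ by at least $r$. For $k\ge4$, a row of $G_k$ separates $G_k$ from every other cluster by at least $r$. The noise averaged over a hidden cluster has variance at most $6$, so $N(W_{\pi^*})\le C\sqrt r$. Hence
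\begin{equation}\label{eq_sep}
K_2\Delta(W_O)^2\ge\kappa\epsilon^2r .
\end{equation}

We reveal all copies of the $\zeta_k$, which can only help the estimator. Their contribution to the data depends neither on $a$ nor on the hidden partition, so we subtract it. The singleton columns and the clusters $G_k$, $k\ge4$, then carry no information and are discarded. We divide the remaining data by $\sqrt h$.

\subsection{Proof of Theorem \ref{thm_lower}(a)}

Take $r=1$ and all hidden noise variances equal to $h=q_0$. Draw $u_1,\dots,u_{q_0}$ independently, equal to $2$ with probability $1/3$ and to $-1$ otherwise. The two values define the hidden clusters. Condition on both clusters having at least $q_0/6$ columns. This event has probability at least $\kappa$, since its probability is positive for each $q_0\ge2$ and tends to $1$. For $g\sim N(0,1)$, let $\delta=\epsilon g(2,-1)$ and $z=g(1,1)$ on the hidden coordinates. Then \eqref{eq_dz} holds. Choose
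\[
\epsilon^2=\min\big\{1,\ \kappa(\ell+\sqrt{q\ell/m})/n\big\}.
\]
By \eqref{eq_sep}, it suffices to show that $a$ cannot be found with probability above $1/2$.

Reveal also the vector $\mathbf g\in\RR^n$ of copies of $g$, and discard $G_2$. With probability at least $7/8$ we have $\|\mathbf g\|^2\le8n$, and we fix such a $\mathbf g$. Each row of $G_3$ now gives a standard Gaussian $n\times q_0$ matrix. Each row of $G_1$ gives such a matrix shifted by $\epsilon\mathbf gu^T/\sqrt{q_0}$. The likelihood ratio $\phi_u$ of this shift satisfies
\[
\EE_0\phi_u\phi_{u'}=\exp(\vartheta\langle u,u'\rangle),\qquad\vartheta=\epsilon^2\|\mathbf g\|^2/q_0\le8n\epsilon^2/q_0 .
\]

Let $Y$ be the data of the $m-1$ fixed rows of $G_1$, and let $\bar L(Y)$ be its likelihood ratio averaged over the prior. The event $\cE=\{\bar L\ge1/8\}$ has $\PP(\cE^c)=\EE_0\bar L1_{\cE^c}\le1/8$. Given $Y$, inequality \eqref{eq_multi} bounds the success probability by $\sqrt{\chi(Y)/M}$. Here $\chi(Y)=\EE\{\exp(\vartheta\langle u,u'\rangle)\mid Y\}$, for independent posterior draws $u,u'$. Jensen's inequality and Bayes' formula give
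\begin{align*}
(\EE1_{\cE}\chi)^m&\le\EE\big[1_{\cE}\,\EE\{\exp(m\vartheta\langle u,u'\rangle)\mid Y\}\big]\\
&=\EE_0\Big[\frac{1_{\cE}}{\bar L}\,\EE_{u,u'}\Big\{\exp(m\vartheta\langle u,u'\rangle)\prod_{i=1}^{m-1}\phi_u(Y_i)\phi_{u'}(Y_i)\Big\}\Big]\\
&\le8\,\EE_{u,u'}\exp\{(2m-1)\vartheta\langle u,u'\rangle\},
\end{align*}
where $\EE_{u,u'}$ refers to independent prior draws. Before conditioning on the cluster sizes, the $u_ju_j'$ are independent, centered and in $[-2,4]$. Boundedness and Hoeffding's lemma give $\EE_{u,u'}\exp(t\langle u,u'\rangle)\le C\exp\{q_0\min(4t,5t^2)\}$ for $t\ge0$. Therefore
\[
\EE1_{\cE}\chi\le C\exp\{C\min(n\epsilon^2,\ mn^2\epsilon^4/q)\}\le C\sqrt p
\]
if $\kappa$ is small. The overall success probability is at most $1/8+1/8+Cp^{-1/4}\le1/2$. \qed

\subsection{Proof of Theorem \ref{thm_lower}(b)}

If $q$ is bounded by a universal constant, the claim follows from part (a). So let $q$ be large. Let $r$ be the largest element of $\{1,3,6,9,\dots\}$ not exceeding $\min\{(K_2+1)/3,q^{1/3}\}$. Then $r\asymp K_2\wedge q^{1/3}$, $\log(er)\asymp\log K_2$ and $h\ge r^2/2$. Choose
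\[
\epsilon^2=\min\Big\{\frac1{144},\ \frac{\kappa h}n\min\big(\log(er),\sqrt\ell\big)\Big\},\qquad
x:=\frac{n\epsilon^2}h\le\kappa\min\big(\log(er),\sqrt\ell\big).
\]
By \eqref{eq_sep}, it again suffices to show that $a$ cannot be found.

\emph{Step 1: the prior.} If $r=1$, put $w_1=s_1=1$. Otherwise put $(w_t,s_t)=(\frac3{4r},1)$ for $t\le2r/3$ and $(w_t,s_t)=(\frac3{2r},-1)$ for $2r/3<t\le r$. In this case $\sum_ts_t=r/3$ but $\sum_tw_ts_t=0$. The signal will thus be visible to $W_O$ and cancel on average under the identity weight.

Give each hidden column $j$ an independent label $t_j\in[r]$ with law $w$, and an independent uniform sign $\varsigma_j$. The values of $(t_j,\varsigma_j)$ define the $2r$ hidden clusters, whose expected sizes lie in $[3h/8,3h/4]$. Condition on the event $\mathcal B$ that all sizes lie in $[h/6,3h/2]$. Chebyshev's inequality gives $\PP(\mathcal B^c)\le Cr/h\le Cq^{-1/3}\le1/2$.

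For $g\sim N(0,I_r)$, put $\delta_{(t,\varsigma)}=\sqrt\epsilon\,\varsigma g_t$ and $z_{(t,\varsigma)}=\sqrt\epsilon\,s_t\varsigma g_t$. Then \eqref{eq_dz} holds. The hidden noise variances are $h-\epsilon$ in row $a$ and in the single row of $G_2$, and $h$ in all other rows.

After the reduction, these two rows form a vector in $\RR^{2q_0}$ with covariance $I+\Theta$, where
\[
\Theta=\theta(\Phi\Phi^T-I),\qquad\theta=\epsilon/h .
\]
Here $\Phi\in\RR^{2q_0\times r}$ has rows $\varsigma_j\mathbf e_{t_j}^T$ and $s_{t_j}\varsigma_j\mathbf e_{t_j}^T$, $j\le q_0$, with $\mathbf e_t$ the standard basis vectors. All other rows are independent standard Gaussians. On $\mathcal B$ we have $\|\Theta\|_{\op}\le6\epsilon\le1/2$.

Let $L_a$ be the likelihood ratio with respect to the standard Gaussian law, averaged over the prior. A Gaussian integral gives
\begin{equation}\label{eq_second}
\EE_0L_a^2\le4\,\EE\big[1_{\mathcal B}1_{\mathcal B'}\det(I-\Theta\Theta')^{-n/2}\big],
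\end{equation}
where primes denote an independent copy and the labels are now unconditioned.

\emph{Step 2: the determinant.} Put $Q=\tr(\Theta\Theta')$ and $\beta=8q_0\theta^2$. The eigenvalues $\lambda_k\in\mathbb C$ of $\Theta\Theta'$ have modulus at most $1/4$. They are also the eigenvalues of $\mathrm{sgn}(\Theta)|\Theta|^{1/2}\Theta'|\Theta|^{1/2}$. Splitting $\Theta'$ into its positive and negative parts shows that this matrix has trace norm at most $\tr(|\Theta||\Theta'|)$. Since $|\Theta|\preceq\theta(\Phi\Phi^T+I)$ and $\tr\,\Phi\Phi^T=2q_0$, Weyl's inequality gives
\[
\sum_k|\lambda_k|\le\theta^2\tr\{(\Phi\Phi^T+I)(\Phi'\Phi'^T+I)\}=Q+\beta .
\]
Thus $\sum_k|\lambda_k|^2$ is at most $|Q|/2$ if $|Q|\ge\beta$, and at most $4\beta^2$ otherwise. Consequently
\[
-\log\det(I-\Theta\Theta')\le Q+\sum_k|\lambda_k|^2\le2|Q|+4\beta^2 .
\]
Moreover $2n\beta^2=128x\epsilon^2r^2/h\le2x$. So the integrand in \eqref{eq_second} is at most $1_{\mathcal B}\exp(n|Q|+2x)$.

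\emph{Step 3: the overlap.} For a cell $(t,t')\in[r]^2$, let $n_{tt'}$ count the columns with $(t_j,t_j')=(t,t')$, and let $S_{tt'}$ be the sum of $\varsigma_j\varsigma_j'$ over these columns. Then $(\Phi^T\Phi')_{tt'}=(1+s_ts_{t'})S_{tt'}$ and $Q=\theta^2(\|\Phi^T\Phi'\|_F^2-2q_0)$. Hence
\[
nQ=\frac xh(4Q_1+2Q_2),\qquad Q_1=\sum_{s_t=s_{t'}}(S_{tt'}^2-n_{tt'}),\qquad Q_2=\sum_js_{t_j}s_{t_j'} .
\]
If $r=1$, then $Q_2=h$. Otherwise $Q_2$ is a sum of $q_0\le h^2$ independent uniform signs. In both cases $\EE\exp(4x|Q_2|/h)\le C\exp(Cx^2)$. We claim that also
\begin{equation}\label{eq_mgf}
\EE1_{\mathcal B}\exp(\lambda Q_1)\le C\exp(Cx^2)\qquad\text{for }\lambda=\pm8x/h .
\end{equation}

If $S$ is a sum of $k$ independent uniform signs, then
\[
\EE\exp\{\lambda(S^2-k)\}\le\varphi(k):=\begin{cases}\exp(2\lambda^2k^2),&|\lambda|k\le1/4,\\ \exp(|\lambda|k^2),&\text{otherwise.}\end{cases}
\]
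The second case is trivial. The first follows from $\EE\exp(\lambda S^2)\le(1-2\lambda k)^{-1/2}$ for $\lambda>0$, and from $\EE\exp(\lambda S^2)\le1+\lambda k+\frac32\lambda^2k^2$ for $\lambda<0$. On $\mathcal B$ every $n_{tt'}$ is at most $3h$. Replace $\mathcal B$ by this larger event and integrate out the signs. Since $\varphi\ge1$, the left side of \eqref{eq_mgf} is at most $\EE\prod_{t,t'}\varphi(n_{tt'})1\{n_{tt'}\le3h\}$.

Call a cell \emph{heavy} if its count exceeds $40h/r$. The other cells have $|\lambda|n_{tt'}\le320x/r\le1/4$, so together they contribute a factor of at most $\exp\{2(320x)^2\}$. Every cell has expected count at most $3h/r$. By the multinomial formula, the probability that specified cells have specified counts $k_1,k_2,\dots$ is at most $\prod_i(3h/r)^{k_i}/k_i!\le\prod_i\{3eh/(rk_i)\}^{k_i}$. For $40h/r<k\le3h$ we have
\[
\varphi(k)^{1/k}\,\frac{3eh}{rk}\le\frac12 .
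\]
Indeed, if $|\lambda|k\le1/4$, the left side is at most $3e^{9/8}/40$. Otherwise $k>h/(32x)$, and it is at most $96\,e\,x\exp(24x)/r$. This is below $1/2$ because $x\le\kappa\log(er)$ with $\kappa$ small.

Summing over the set of heavy cells and over their counts, and using $40h/r\ge20r$, we bound the left side of \eqref{eq_mgf} by
\[
\exp(Cx^2)\Big(1+\sum_{k>20r}2^{-k}\Big)^{r^2}\le C\exp(Cx^2).
\]
This proves the claim.

By Cauchy--Schwarz, Steps 2 and 3 give $\EE_0L_a^2\le C\exp(Cx^2)$. This is at most $C\sqrt p$, because $x\le\kappa\sqrt\ell$. By \eqref{eq_multi}, the success probability is at most $Cp^{-1/4}\le1/2$. \qed

\subsection{Proof of Corollary \ref{cor_rate}}

Write $W_O=LL^T$ with $L\in\RR^{q\times K_2}$. Then $|\EE x_a^TW_Ox_c|\le\max_e\tr(L^T\Var(x_e)L)\le\|X\|_{W_O}$. So $\Delta(W_O)\le2$ always, and $\eta_1^*\le2$. The rest of the upper bound follows from Theorem \ref{thm_main} if $\log K_2\le\sqrt\ell$. Otherwise $n\ge Cq$, and it follows from Theorem \ref{thm_poly}(b).

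For the lower bound, Theorem \ref{thm_lower}(a) gives $K_2(\eta_1^*)^2\ge\kappa\ell/n$. In part (b) of that theorem, the term $q^{1/3}$ can be dropped at the cost of a constant. This is clear if $K_2\le q^{1/3}$. If $n\ge q$, it holds because $q\log K_2/n\le\log q\le3q^{1/3}$. The larger of the two lower bounds has the stated order. \qed

\section{Proof for the Matrix Normal Model}

We prove Proposition \ref{pro_mn}. For $c\ne a,b$ we have $\EE(x_a-x_b)^TW_{\pi^*}x_c=(U_{k(a)k(c)}-U_{k(b)k(c)})\tr V$. If $m\ge2$ and $a\nsim b$, every cluster contains such a row $c$. So $\MCOD(W_{\pi^*})=\delta_U\tr V$.

With $L=B(B^TB)^{-1}$, the matrix $L^T\Var(x_a)L$ is the sum of $U_{k(a)k(a)}V$ and a diagonal matrix of Frobenius norm at most $\sqrt{K_2C_K}$. Hence $\|X\|_{W_{\pi^*}}\le K_2\{\max_kU_{kk}\|V\|_{\op}+C_K^{1/2}\}$, and \eqref{eq_main} follows. \qed

\end{document}
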